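\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}

\newcommand{\Pb}{\bar P}
\newcommand{\F}{\mathbb F}
\newcommand{\K}{\mathbb K}
\newcommand{\Q}{\mathbb Q}
\newcommand{\Dup}{\overline{\mathcal D}}
\newcommand{\Dlo}{\underline{\mathcal D}}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cE}{\mathcal E}
\newcommand{\cI}{\mathcal I}
\newcommand{\cN}{\mathcal N}
\newcommand{\cU}{\mathcal U}
\newcommand{\ob}[1]{\mathsf{#1}}

\begin{document}
\title{On the Limits of the Deterministic Model for Parallel Gaussian
Interference Networks Just Beyond the TIN Regime}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Sun and Jafar studied $K$ user parallel Gaussian interference networks in which every sub-channel satisfies the condition of Geng et al.\ for the optimality of treating interference as noise (TIN). Under an invertibility assumption, they found that separate TIN achieves the sum generalized degrees of freedom (sum-GDoF), that the value solves a matching problem, and that the deterministic model of Avestimehr et al.\ (ADT model) predicts it. They suggested that this model is suited to regimes that are insensitive to the exact channel gains. We show that, for every $\epsilon>0$ and with an unrestricted number of users, each of these conclusions can fail for \emph{two} sub-channels with direct strengths $1$ and cross strengths at most $1/2+\epsilon$. We encode any finite system of equations $x=t+yy'$ in invertible noncommuting unknowns into such a network, with TIN sum-GDoF optimal on each sub-channel alone. Three results follow, each for every choice of channel gains. First, the ADT model over any given finite field underestimates the sum-GDoF on one open set of strengths and overestimates it on another. The first set contains a network whose Gaussian sum-GDoF does not depend on the gains. Second, it is undecidable whether the sum-GDoF equals a given rational number. Third, there is a single network whose GDoF region is not a polytope and differs from the prediction of the ADT model over every finite field.
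\end{abstract}

\section{Introduction}

The generalized degrees of freedom (GDoF) metric \cite{ETW} describes an interference network through its link strengths in dB scale. The ADT deterministic model \cite{ADT} keeps the same information and replaces real arithmetic by shifts and additions over a finite field. The two descriptions agree for the two user network \cite{BT}, for many-to-one and one-to-many networks \cite{BPT}, and for the symmetric $K$ user network \cite{JV}. It is therefore common to solve the deterministic network first and to expect the Gaussian answer to follow.

The expectation can be wrong, as examples in \cite{ADT,AK} show. In the examples there whose error grows with the SNR, Gaussian networks with the same strengths have different capacities, so no model based on strengths alone could be right. The degrees of freedom of networks with three or more users are sensitive to the gains in a similar way \cite{EO,Motahari}. Sun and Jafar \cite{SJ} suggested that the ADT model may remain suitable where this sensitivity is absent. They tested the idea on the regime in which treating interference as noise (TIN) is optimal \cite{Geng}, and used it to study parallel networks. Parallel networks are inseparable in general \cite{CJsep,Sankar}. Yet when every sub-channel satisfies the TIN optimality condition and an invertibility condition, separate TIN achieves the sum-GDoF, the value is found by weighted matching, and the ADT model gives the same answer \cite{SJ}. Weighted sums are treated in \cite{SJ2}.

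This raises two questions. Is the ADT model right whenever the Gaussian answer is insensitive to the gains? And how much of the simple structure of parallel TIN optimal networks survives a slight violation of the TIN optimality condition? When the direct strengths are $1$, that condition holds if the cross strengths are at most $1/2$. We allow cross strengths up to $1/2+\epsilon$ and use only two sub-channels. Every node has one antenna, every transmitter has one message for its own receiver, and there are no relays, feedback or side information.

Our main result is that the sum-GDoF of such networks encodes the solvability of systems of matrix equations. The Gaussian network solves the equations in characteristic zero, while the deterministic network solves them in the characteristic of its field. As a result the answer to the first question is negative, and the error persists under small changes of the strengths. As for the second question, the networks can be inseparable although TIN is sum-GDoF optimal on each sub-channel, and the matching problem gives way to an undecidable one. Choosing the field after the network does not repair the model either: for one of our networks, every finite field gives the wrong GDoF region.

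The closest results of this kind come from network coding. Dougherty, Freiling and Zeger showed that linear solvability depends on the characteristic and encodes polynomial equations \cite{DFZ1,DFZ2}. Undecidability was proved for network coding by Li \cite{Li}, and for entropic and almost multilinear matroids by K\"uhne and Yashfe \cite{KY}. A recent preprint \cite{Uncomp} addresses the uncomputability of capacity for Gaussian networks with relays. From \cite{KY} we take the idea of combining a solvable group that has an unsolvable word problem with approximate matrix representations. Our encoding of equations by incidences is a form of the classical von Staudt construction; see \cite{BV} for its use with flags. The layered signaling follows \cite{CJS}, alignment along products of gains follows \cite{CJ,Motahari}, and the converse uses entropy sumset methods \cite{Ruzsa,Tao}. Additive combinatorics was applied to interference networks in \cite{EO}.

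Three steps are specific to our setting. A pair of users operating at the edge of the TIN regime measures a conditional entropy of a third transmitter's signal. A placement of the signal levels makes any prescribed list of alignment constraints consistent for all gains. Finally, we extract exact additive groups from arbitrary near-optimal codes, so the converse needs no assumption of linearity.

\section{System Model, Definitions, and Notation}

\subsection{Gaussian Interference Network Model}
We use the real model of \cite{SJ} with two sub-channels,
\begin{equation}
Y_i^{[m]}=\sum_{j=1}^K h_{ij}^{[m]}X_j^{[m]}+Z_i^{[m]},\qquad i\in\{1,\dots,K\},\quad m\in\{1,2\}.
\end{equation}
The noises are i.i.d.\ standard Gaussian, and each transmitter has total average power at most $1$. The gains are constant in time and known to all nodes. Transmitter $i$ has an independent message for Receiver $i$. The capacity region and the sum-capacity are defined as usual.

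\subsection{ADT Deterministic Interference Network Model}
Let $\F_q$ be a finite field of characteristic $p$. For a formal Laurent series $x\in\F_q((z^{-1}))$, put $|x|=q^{\deg x}$ and let $\lfloor x\rfloor$ be its polynomial part. The deterministic network over $\F_q$ has inputs with $|X_j^{[m]}|<1$ and outputs
\begin{equation}
Y_i^{[m]}=\Big\lfloor\sum_{j=1}^K h_{ij}^{[m]}X_j^{[m]}\Big\rfloor .
\end{equation}
Gains of the form $z^{n_{ij}^{[m]}}$ give the ADT model, and $q=2$ is the case used in \cite{SJ}. We allow arbitrary gains, so the lower triangular model of \cite{NM} is also covered.

We treat all these models together. We write $(\K,\F)=(\mathbb R,\Q)$ in the Gaussian model and $(\K,\F)=(\F_q((z^{-1})),\F_p)$ in a deterministic model. An \emph{integer} of $\K$ is an element of $\mathbb Z$ or of $\F_q[z]$, respectively.

\subsection{GDoF Framework}
Let $\alpha=(\alpha_{ij}^{[m]})$ be an array of nonnegative strengths, and write $\Pb=\sqrt P$. A \emph{realization} of $\alpha$ is a sequence of values $P\to\infty$, with a choice of gains for each, such that
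\begin{equation}
\frac{\log\max(1,|h_{ij}^{[m]}|)}{\log\Pb}\longrightarrow\alpha_{ij}^{[m]}\qquad\text{for all }i,j,m.
\end{equation}
Examples are the gains $\pm\Pb^{\alpha}$ and the binary shifts $\lfloor\alpha\log_2\Pb\rfloor$ of \cite{SJ}, and the gains $g\Pb^\alpha$ with any nonzero constants $g$. The \emph{GDoF region} of a realization is the set of limits of achievable rate tuples divided by $\log\Pb$.

Let $\Dup(\alpha)$ and $\Dlo(\alpha)$ be the largest and the smallest limit point of the sum-capacity divided by $\log\Pb$, taken over all realizations of $\alpha$. A superscript $G$ or $q$ indicates the model when needed. If $\Dup(\alpha)=\Dlo(\alpha)$, then the sum-GDoF exists and does not depend on the gains.

If $\alpha_k\to\alpha$, then taking one sufficiently late term from a realization of each $\alpha_k$ gives a realization of $\alpha$. This shows that the two extremes are attained, that $\Dup$ is upper semicontinuous, and that $\Dlo$ is lower semicontinuous.

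We denote by $\cN_\epsilon$ the set of strength arrays, with any number of users, in which all direct strengths are $1$ and all cross strengths are at most $1/2+\epsilon$.

\subsection{Systems of Equations}
A \emph{system} $\cE$ consists of finitely many unknowns, one of which is named $1$, and finitely many equations
\begin{equation}\label{eq:form}
x=t+yy',
\end{equation}
where $x,y,y'$ are unknowns and $t$ is an unknown or $0$. Unknowns always take \emph{invertible} values, and $1$ is always the identity.

{\bf Solvable:} $\cE$ is solvable over $\F$ if its equations are satisfied by linear automorphisms of a nonzero $\F$-vector space, of any dimension.

{\bf Approximately Solvable:} $\cE$ is approximately solvable over $\F$ if, for every $\eta>0$, there are $n\ge1$ and invertible $n\times n$ matrices over $\F$ for which every residual $x-t-yy'$ has rank at most $\eta n$. Matrices over a finite extension of $\F$ may be used, since restriction of scalars preserves the ratio of rank to size.

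\begin{example}\label{ex:plus}
Let $p$ be prime. The system $\cE_p^+$ has the equations $x_{k+1}=x_k+1\cdot1$ for $0\le k<p$, and $x_p=x_0+y\cdot1$. They force $y=p$, so $\cE_p^+$ is not solvable over $\F_p$. Over $\Q$ it has the scalar solution $x_k=k+1$, $y=p$.
\end{example}

\begin{example}\label{ex:minus}
The system $\cE_p^-$ has the equations $x_{k+1}=x_k+1\cdot 1$ with indices modulo $p$. They force $p=0$, so $\cE_p^-$ is not solvable over $\Q$. It has the solution $x_k=\tau+k$ with $\tau\in\F_{p^2}\setminus\F_p$, so it is approximately solvable over $\F_p$.
\end{example}

\section{Parallel Networks Beyond the TIN Optimality Condition}

We first recall what is known inside the TIN regime. This result is not used in our proofs.

\begin{theorem}[Sun and Jafar \cite{SJ}]\label{thm:SJ}
Suppose that every sub-channel satisfies
\begin{equation}\label{eq:tin}
\alpha_{ii}^{[m]}\ge\max_{j\ne i}\alpha_{ji}^{[m]}+\max_{k\ne i}\alpha_{ik}^{[m]}\qquad\text{for all }i
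\end{equation}
and is invertible in the sense of \cite{SJ}. Then separate TIN achieves the sum-GDoF. Each sub-channel contributes the sum of its direct strengths, minus the largest total cross strength along a partition of the users into cycles. The analogous statement holds for the sum-capacity of the binary ADT model.
\end{theorem}

Every member of $\cN_0$ satisfies (\ref{eq:tin}), and members of $\cN_\epsilon$ violate it by at most $\epsilon$. Our main result is the following.

\begin{theorem}\label{thm:main}
From a rational $\epsilon>0$ and a system $\cE$, one can compute a rational array $\alpha\in\cN_\epsilon$ and rational numbers $S_0<S$ such that the following hold in the Gaussian model and in every deterministic model.
\begin{enumerate}
\item[(a)] For every realization, power control and TIN achieve the sum-GDoF of each sub-channel taken alone. The two values add up to $S_0$.
\item[(b)] $\Dup(\alpha)\le S$. If $\cE$ is approximately solvable over $\F$, then $\Dlo(\alpha)=\Dup(\alpha)=S$.
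\item[(c)] If $\cE$ is not solvable over $\F$, then $\Dup(\alpha)<S$.
\end{enumerate}
\end{theorem}

The network is described in Section \ref{sec:con}, and the proof is in Section \ref{sec:proofs}.

{\it Remark: When $\cE$ is approximately solvable, the network is inseparable for every choice of gains. Thus (\ref{eq:tin}) cannot be replaced by the assumption that TIN is sum-GDoF optimal on each sub-channel, if separability is to hold even for generic gains.}

\subsection{ADT Deterministic Model}

\begin{theorem}\label{thm:adt}
For every $\epsilon>0$ and every finite field $\F_q$, there are $\alpha^+,\alpha^-\in\cN_\epsilon$ such that
\begin{align}
\Dlo^G(\alpha)&>\Dup^{q}(\alpha)\qquad\text{for all $\alpha$ sufficiently close to }\alpha^+,\\
\Dup^G(\alpha)&<\Dlo^{q}(\alpha)\qquad\text{for all $\alpha$ sufficiently close to }\alpha^-.
\end{align}
Moreover, $\Dlo^G(\alpha^+)=\Dup^G(\alpha^+)$.
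\end{theorem}

\begin{proof}
We may take $\epsilon$ rational. Apply Theorem \ref{thm:main} to Examples \ref{ex:plus} and \ref{ex:minus}, with $p$ the characteristic of $\F_q$. This gives all the claims at $\alpha^\pm$. The strict inequalities extend to neighborhoods by semicontinuity.
\end{proof}

{\it Remark: At $\alpha^+$ the Gaussian sum-GDoF is determined by the strengths alone, and the deterministic model still predicts a different value. Both neighborhoods contain networks in which every link has positive strength.}

\subsection{Undecidability of the Sum-GDoF}

\begin{theorem}\label{thm:und}
Fix $\epsilon>0$ and either the Gaussian model or a deterministic model. No algorithm, given a rational $\alpha\in\cN_\epsilon$ and a rational $S$, distinguishes the case $\Dlo(\alpha)=\Dup(\alpha)=S$ from the case $\Dup(\alpha)<S$. The number of users is part of the input.
\end{theorem}

\begin{proof}
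By \cite{Kh}, there is a finitely presented solvable group $\Gamma$ whose word problem is unsolvable. Given a nonempty word $\omega$, form a system as follows. Take unknowns for the generators, their inverses, and the prefixes of $\omega$ and of the relators. Equations (\ref{eq:form}) with $t=0$ express the inverses, the prefixes and the relators. Let $x$ be the unknown for $\omega$. With new unknowns, add
\begin{gather*}
t_1=t_0+1\cdot1,\qquad t_2=t_1+b_1b_2,\qquad t_3=t_0+x\cdot1,\\
b'=0+b_1x,\qquad t_4=t_3+b'b_2,\qquad t_2=t_4+b_3\cdot1 .
\end{gather*}
These imply
\begin{equation}\label{eq:b3}
b_3=(1-x)+b_1(1-x)b_2 .
\end{equation}
If $\omega=1$ in $\Gamma$, every solution has $x=1$ and hence $b_3=0$. So the system is not solvable.

Suppose that $\omega\ne1$. Solvable groups are amenable, so $\Gamma$ has a sequence of F{\o}lner sets. On such a set, of size $n$, extend the partially defined left multiplication by each generator to a permutation. Every fixed word then acts as left multiplication on all but $o(n)$ points. The permutation matrices therefore satisfy the group equations up to rank $o(n)$. Also, $x$ has $o(n)$ fixed points, hence at most $n/2+o(n)$ cycles, and so $1-x$ has rank $k\ge n/2-o(n)$.

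Work over a finite extension of $\F$ with more than $5n$ elements. As $b_1,b_2$ range over invertible matrices, $b_1(1-x)b_2$ ranges over all matrices of rank $k$. The matrix $\mathrm{diag}(I_k,0)+\mathrm{diag}(0,\tau I_k)$ has rank $\min(n,2k)$ when $\tau\notin\{0,-1\}$. Hence the right side of (\ref{eq:b3}) can be given rank $n-o(n)$, and we choose an invertible $b_3$ that differs from it by rank $o(n)$. Define $b',t_1,\dots,t_4$ by the first five equations, with a nonzero scalar $t_0$ chosen so that they are invertible. The last equation has residual rank $o(n)$, so the system is approximately solvable.

By Theorem \ref{thm:main}, an algorithm that distinguishes the two cases would solve the word problem of $\Gamma$.
\end{proof}

{\it Remark: The theorem applies under any convention for the gains, such as positive gains or generic gains. In particular, no algorithm converts the strengths in $\cN_\epsilon$ into a matching problem or a finite rational linear program whose value is the sum-GDoF.}

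\subsection{GDoF Region}
The networks of Theorem \ref{thm:adt} depend on the field. For the full region, one network serves for all fields.

\begin{theorem}\label{thm:region}
For every $\epsilon>0$ there is a rational $\alpha\in\cN_\epsilon$ with the following properties.
\begin{enumerate}
\item[(a)] For every Gaussian realization of $\alpha$, the GDoF region is not a polytope.
\item[(b)] For every finite field $\F_q$, some tuple lies in the GDoF region of every realization of $\alpha$ over $\F_q$, and in the GDoF region of no Gaussian realization.
\end{enumerate}
\end{theorem}

The proof appears in Section \ref{sec:region}.

\section{Construction of the Network}\label{sec:con}

Signals will be divided into blocks of levels, numbered from the top. The network will force certain blocks on one sub-channel to carry the same information as certain blocks on the other. We first show how such constraints express equations.

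\subsection{Patterns}
A \emph{cut} is a pair $c=(c_1,c_2)$ of nonnegative integers. It selects the top $c_m$ blocks of sub-channel $m$. A \emph{step} goes from $c$ to $c+e$, where $e=(e_1,e_2)$ is $(1,0)$ or $(0,1)$. It is a step \emph{on sub-channel $m$} if $e_m=1$.

A \emph{pattern} $\pi$ is a finite set of pairs of positive integers, no two of which agree in either coordinate. Put
\[
|\pi|_c=\#\{(a,b)\in\pi: a>c_1,\ b>c_2\}.
\]
A step is \emph{free} if $|\pi|_{c+e}=|\pi|_c-1$, and \emph{forced} if $|\pi|_{c+e}=|\pi|_c$. If $\pi\subseteq[1,r]^2$, then every path of steps from $(0,0)$ to $(r,r)$ contains exactly $|\pi|$ free steps.

Let $V_0\supseteq V_1\supseteq\cdots$ be abelian groups, and let $\cU$ be a subgroup of $V_0\times V_0$. Write $\cU(c)=\cU\cap(V_{c_1}\times V_{c_2})$. On a given square of cuts, we say that $\cU$ \emph{obeys} $\pi$ if $\cU(c)=\cU(c+e)$ for every forced step. We say that $\cU$ \emph{has pattern} $\pi$ if, in addition, for every free step on sub-channel $m$ the $m$-th component maps $\cU(c)$ onto $V_{c_m}/V_{c_m+1}$.

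Suppose that $V_3=0$ and the square is $[0,3]^2$. If $\cU$ obeys $\pi$, then $\cU(c)=0$ whenever $|\pi|_c=0$. Also,
\begin{equation}\label{eq:equal}
\cU\subseteq\cI,\quad \cU\text{ has pattern }\pi,\quad \cI\text{ obeys }\pi\qquad\Longrightarrow\qquad\cU=\cI .
\end{equation}
Indeed, along any step, an element of $\cI(c)$ can be moved into $\cI(c+e)$ by subtracting an element of $\cU$. At the cut $(3,3)$ it has become zero.

\subsection{Equations as Inclusions}
Add to $\cE$ the trivial equations $x=0+x\cdot1$ and $x=0+1\cdot x$ for every unknown $x$. We introduce the following \emph{objects}, each with a pattern. The last column is explained by Lemma \ref{lem:alg}, and we put $\phi_0=0$.
\begin{center}
\begin{tabular}{llll}
\hline
 & Object & Pattern & Triples $(g_1,g_2,g_3)$\\
\hline
once & $\ob W$ & $(1,3),(2,2),(3,1)$ & all\\
 & $\ob N_0$ & $(1,3),(3,1)$ & $g_2=0$\\
for each unknown $x$ & $\ob P_x$ & $(1,2)$ & $g_3=0,\ g_2=\phi_xg_1$\\
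 & $\ob P'_x$ & $(2,1)$ & $g_1=0,\ g_2=\psi_xg_3$\\
 & $\ob N_x$ & $(1,2),(3,1)$ & $g_2=\phi_xg_1$\\
 & $\ob N'_x$ & $(1,1),(2,2)$ & $g_3=\chi_xg_1$\\
for each equation (\ref{eq:form}) & $\ob L$ & $(1,2),(2,1)$ & $g_2=\phi_xg_1+\psi_yg_3$\\
 & $\ob Q$ & $(1,1)$ & $g_2=\phi_tg_1,\ g_3=\chi_{y'}g_1$\\
\hline
\end{tabular}
\end{center}
The \emph{required inclusions} are as follows. Every object lies in $\ob W$. For each unknown, $\ob P_x\subseteq\ob N_x$. For each equation,
\[
\ob P_x\subseteq\ob L,\qquad \ob P'_y\subseteq\ob L,\qquad\ob Q\subseteq\ob L,\qquad\ob Q\subseteq\ob N_t,\qquad\ob Q\subseteq\ob N'_{y'} .
\]

\begin{lemma}\label{lem:alg}
Let $V_0\supseteq V_1\supseteq V_2\supseteq V_3=0$ be abelian groups. Suppose that the objects are subgroups of $V_0\times V_0$ that have the listed patterns and satisfy the required inclusions. Then $\cE$ has a solution in automorphisms of $V_0/V_1$.
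\end{lemma}

\begin{proof}
Put $E_k=\ob W(k-1,3-k)$ for $k=1,2,3$. Both steps out of this cut are free, and both end at cuts where the subgroup is zero. So the first component maps $E_k$ isomorphically onto $V_{k-1}/V_k$, and the second maps it isomorphically onto $V_{3-k}/V_{4-k}$. Since $\ob W(3,0)=0$, successive elimination gives $\ob W=E_1\oplus E_2\oplus E_3$. In the coordinates $(g_1,g_2,g_3)$, the group $\ob W(c)$ consists of the triples whose first $c_1$ and last $c_2$ entries vanish. The next block on sub-channel 1 reads $g_{c_1+1}$, and the next block on sub-channel 2 reads $g_{3-c_2}$.

On $\ob P_x$ we have $g_3=0$, and the coordinates $g_1$ and $g_2$ are each bijective. This defines an isomorphism $\phi_x:E_1\to E_2$. Similarly, $\ob P'_x$ defines an isomorphism $\psi_x:E_3\to E_2$. On $\ob N'_x$, both $g_1$ and $g_3$ are onto and have kernel $E_2$. This defines an isomorphism $\chi_x:E_1\to E_3$.

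Each of $\ob N_0,\ob N_x,\ob L$ meets $E_2$ trivially, because its pattern has $|\pi|_{(1,1)}=0$. By their free steps and the required inclusions, they contain $E_1+E_3$, $\ob P_x+E_3$ and $\ob P_x+\ob P'_y$, respectively. Each of these sums is a complement of $E_2$, so the three groups are as in the table. Since $g_1$ is onto on $\ob Q$, the inclusions of $\ob Q$ give
\begin{equation}\label{eq:staudt}
\phi_t=\phi_x+\psi_y\chi_{y'} .
\end{equation}
Put $\hat x=\chi_1^{-1}\chi_x$ and $\hat0=0$. For the trivial equations, (\ref{eq:staudt}) says that $-\phi_x=\psi_x\chi_1=\psi_1\chi_1\hat x$. Substituting this into (\ref{eq:staudt}) and cancelling $\psi_1\chi_1$ gives $\hat x=\hat t+\hat y\hat y'$ on $E_1\cong V_0/V_1$.
\end{proof}

\subsection{Users and Link Strengths}
Number the objects $v=1,\dots,J$, and let $\pi_v$ be their patterns. Let $v\vee w$ be the containing object if an inclusion between $v$ and $w$ is required, and $\ob W$ otherwise. Put $k_v=3\cdot2^v$ and $r=2k_J+3$. The sums $k_v+k_w$ with $v\le w$ are distinct multiples of $3$. The \emph{window at $k$} consists of blocks $k+1,k+2,k+3$ of both sub-channels. Define patterns in $[1,r]^2$ by
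\begin{equation}
\pi_A=\bigcup_v\big(\pi_v+(k_v,k_v)\big),\qquad
\pi_B=\bigcup_{v\le w}\big(\pi_{v\vee w}+(k_v+k_w,k_v+k_w)\big).
\end{equation}
Decrease $\epsilon$ so that $1/(2\epsilon)$ is an integer, and let $\delta=\epsilon/r$ be the width of a block. All direct strengths are $1$. The users and the nonzero cross strengths are as follows.

{\bf Sources:} These are the users $A,B,C_1,\dots,C_J$. Their receivers hear no interference.

{\bf Observers:} Receiver $O_w$, for $1\le w\le J$, hears $A$ and $C_w$ with strength $\epsilon$. Receiver $O_B$ hears $B$ with strength $\epsilon$ and each $C_w$ with strength $\epsilon-\delta k_w$. These strengths apply on both sub-channels. We call $(C_w,O_w)$ and $(B,O_B)$ \emph{observer pairs}.

{\bf Test Pairs:} A test pair for a source $X$ and a step $(c,c+e)$ in $[0,r]^2$ consists of two users $T,T'$ with
\begin{equation}
\alpha_{TX}^{[m]}=\tfrac12+\delta c_m,\qquad\alpha_{TT'}^{[m]}=\tfrac12-\delta e_m,\qquad\alpha_{T'T}^{[m]}=\tfrac12 .
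\end{equation}
Each $C_w$ has one test pair for every forced step of $\pi_A$, and $B$ has one for every forced step of $\pi_B$.

Thus $\alpha\in\cN_\epsilon$, and only the users $T$ can violate (\ref{eq:tin}). The purpose of a test pair is the following. If $T'$ uses all its levels, then $T$ is left with one block, which collides with the next block of $X$ after the cut $c$. But Receiver $T$ sees the blocks of $X$ above the cut free of other signals. It loses nothing if they determine the colliding block.

With $N$ the number of test pairs, define
\begin{equation}
S_0=2-2\epsilon+(J+1)(4-2\epsilon)+N(2+\delta),\qquad S=S_0+\delta|\pi_A| .
\end{equation}
For a GDoF tuple $d$, the \emph{slack} of an observer pair is $4-2\epsilon$ minus the sum of its two GDoF values. The slack of a test pair is $2+\delta$ minus that sum. Let $s_w$ be the total slack of the observer pair and the test pairs of $C_w$, and define $s_B$ in the same way. Put $s_A=2-2\epsilon+\delta|\pi_A|-d_A$. Then
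\begin{equation}\label{eq:slack}
S-\sum_i d_i=s_A+s_B+\sum_{w=1}^J s_w .
\end{equation}

Finally, for a given realization define, on each sub-channel,
\begin{equation}\label{eq:theta}
\lambda_w=\frac{h_{O_wA}}{h_{O_wC_w}},\qquad\mu_w=\frac{h_{O_BC_w}}{h_{O_BB}},\qquad\theta_w=\mu_w\lambda_w .
\end{equation}
Then $|\lambda_w|=\Pb^{o(1)}$ and $|\theta_w|=\Pb^{-\delta k_w+o(1)}$. Window $k_v$ of $A$ is compared with window $k_v+k_w$ of $B$ through $C_w$, and window $k_w$ of $A$ is compared with the same window through $C_v$. The identity $\theta_v\theta_w=\theta_w\theta_v$ will make these two comparisons consistent for all gains.

\section{Proofs}\label{sec:proofs}

Let $\sigma_y=\Pb^y$ in the Gaussian model, and $\sigma_y=z^{\lfloor y\log_q\Pb\rfloor}$ in a deterministic model.

\subsection{Achievability}

\begin{lemma}\label{lem:ach}
Assign invertible $n\times n$ matrices over $\F$ to the unknowns, and let $\Delta$ be the sum of the ranks of the residuals. There is a tuple, contained in the GDoF region of every realization, for which $s_A=0$, all $s_w=0$, and $s_B\le N\delta\Delta/n$.
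\end{lemma}

\begin{proof}
\emph{A linear scheme.} First consider an ideal network. Each transmitter sends $1/\delta$ blocks in $\F^n$ per sub-channel. A link of strength $\beta$ adds the top $\beta/\delta$ blocks into the lowest $\beta/\delta$ positions of the receiver. A message of dimension $k$ counts as rate $\delta k/n$.

Place a triple as $(g_1,g_2,g_3)$ on sub-channel 1 and as $(g_3,g_2,g_1)$ on sub-channel 2. Let ${\bf U}_v$ be the subspace in the table, with $\phi_x=-x$ and $\psi_x=\chi_x=x$. Inspection of the table, using invertibility, gives $\dim{\bf U}_v(c)=n|\pi_v|_c$. All required inclusions hold except possibly $\ob Q\subseteq\ob L$, and $\dim(\ob Q+\ob L)-\dim\ob L$ is the rank of the corresponding residual.

Let ${\bf A}$ be the direct sum of the ${\bf U}_v$, placed in the windows $k_v$. Let ${\bf B}$ be the direct sum of the spaces ${\bf U}_{v\vee w}+{\bf U}_v+{\bf U}_w$, placed in the windows $k_v+k_w$. Then ${\bf A}$ obeys $\pi_A$, and ${\bf B}$ has a subspace of codimension at most $\Delta$ that obeys $\pi_B$. Moreover, ${\bf B}$ contains ${\bf A}$ shifted down by $k_w$ blocks, for every $w$.

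In their top $r$ blocks, $A$ and each $C_w$ send an element of ${\bf A}$, and $B$ sends an element of ${\bf B}$. The sources use all their other blocks freely. This gives $s_A=0$. The interference space is ${\bf A}$ at $O_w$ and ${\bf B}$ at $O_B$. Each observer signals in a complement of that space, so all observer pairs have slack zero.

In a test pair, $T'$ uses all its blocks. User $T$ uses only the block just below its top half, on the sub-channel of the step. This block is not heard by $T'$. If the source uses the space ${\bf X}$, then Receiver $T$ reads the source's blocks above the cut. This confines the interference in its own block to a known coset of a space of dimension $\dim{\bf X}(c)-\dim{\bf X}(c+e)$. User $T$ signals in a complement and ignores all lower positions. The slack is $\delta/n$ times this dimension. The dimension is $0$ for $C_w$ and at most $\Delta$ for $B$.

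\emph{Transfer to a realization.} Fix $0<\eta<\delta$. If $\F=\Q$, clear the denominators of the encoding matrices. Let the message symbols be integers of $\K$ of absolute value at most $\Pb^{\delta-\eta}$. Over $n$ channel uses, a transmitter sends
\[
\sigma_{\eta/2}\sum_k\kappa_k\cdot(\text{block }k)
\]
on each sub-channel, with carriers satisfying $|\kappa_k|=\Pb^{-\delta k+o(1)}$. The input constraint holds for large $P$. For block $j\in\{1,2,3\}$ of a window, choose the carrier
\[
\theta_v\sigma_{\delta j}^{-1}\ \text{ for $A$ at }k_v,\qquad
\lambda_w\theta_v\sigma_{\delta j}^{-1}\ \text{ for $C_w$ at }k_v,\qquad
\theta_v\theta_w\sigma_{\delta j}^{-1}\ \text{ for $B$ at }k_v+k_w .
\]
The last choice is well defined because $k_v+k_w$ determines $\{v,w\}$. By (\ref{eq:theta}), source blocks that share a position at an observer arrive there on exactly the same carrier. Wherever a block of an observer or of a user $T$ collides with a source block at its own receiver, that user chooses its carrier to match. All other carriers are $\sigma_{\delta k}^{-1}$.

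Every position that a receiver needs now holds an integer vector on a single carrier, of magnitude at least $\Pb^{\eta/2+o(1)}$. Everything below that position, including the links of strength zero, is smaller than this carrier by a factor $\Pb^{-\eta+o(1)}$. Successive rounding from the top therefore recovers the needed outputs of the ideal network, with error probability tending to zero. Linear decoding and an outer code achieve $1-\eta/\delta$ times the ideal rates. Let $\eta\to0$.
\end{proof}

\subsection{Entropy Bounds}
Fix a realization and a sequence of codes whose error probabilities tend to zero and whose normalized rates tend to $d$. From here on, $n$ is the block length, which may vary along the sequence. Put $\Lambda=n\log\Pb$. We write $a\lesssim b$ for $a\le b+o(\Lambda)$, and $a\doteq b$ for $a=b+o(\Lambda)$.

A \emph{signal} is a sequence of random vectors in $\K^n$, each with finite range, whose entries are bounded by $\Pb^{o(1)}$. All random variables live on a product of uncountably many copies of $[0,1]$. Thus we can always adjoin a new variable with a prescribed conditional law.

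For a signal $U$, let $[U]_y=\lfloor\sigma_yU\rfloor$, taken entrywise. We use one counting fact throughout: an integer vector whose entries are known to within $\Pb^{y+o(1)}$, where $y\ge0$, has entropy at most $y\Lambda+o(\Lambda)$. In particular, up to $o(\Lambda)$ bits:
\begin{itemize}
\item $[U\pm U']_y$ and $[U]_y\pm[U']_y$ determine each other;
\item $[\theta U]_y$ and $[U]_{y-y'}$ determine each other if $|\theta|=\Pb^{-y'+o(1)}$;
\item $[U]_y$ determines $[U]_{y'}$ if $y'\le y$.
\end{itemize}
For a pair of signals $U=(U^{[1]},U^{[2]})$ and cuts $c\le c'$, put
\[
U_c=\big([U^{[1]}]_{\delta c_1},[U^{[2]}]_{\delta c_2}\big),\qquad
\langle U\rangle=U_{(r,r)},\qquad
H_U(c,c')=H(U_{c'})-H(U_c).
\]
Then $H_U(c,c')\doteq H(U_{c'}|U_c)$, and $0\lesssim H_U(c,c+e)\lesssim\delta\Lambda$ for every step. For two pairs $U,X$, let $X^\circ$ be a copy of $X$ independent of $U$, and define
\begin{equation}
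\rho(U;X)=H(\langle X^\circ+U\rangle)-H(\langle X\rangle)\doteq I(U;\langle X^\circ+U\rangle).
\end{equation}

We turn the codewords into signals. In the Gaussian model, the power constraint implies that the integer part of each codeword has entropy $O(n)$. Give these integer parts to all receivers. In every model, replace each codeword by its fractional part, rounded to a multiple of $\sigma_2^{-1}$, and denote the resulting pair of signals by the name of the user. These pairs are independent.

Using these inputs and only the links of positive strength, let $Y_i$ be the integer part of the noiseless output of Receiver $i$, and $I_i$ the integer part of its interference. Given $Y_i$ and the side information, the true noiseless output is known to within $\Pb^{o(1)}$ per symbol. The true output therefore carries only $o(\Lambda)$ further bits about the messages. Given user $i$'s message, $Y_i$ and $I_i$ determine each other up to $O(n)$ bits. Fano's inequality gives
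\begin{equation}\label{eq:fano}
d_i\Lambda\lesssim H(Y_i)-H(I_i).
\end{equation}

\begin{lemma}\label{lem:bounds}
We have $H(\langle A\rangle)\gtrsim(\delta|\pi_A|-s_A)\Lambda$. Moreover, up to $o(\Lambda)$, the slack of a pair multiplied by $\Lambda$ is at least
\begin{itemize}
\item $\rho(\lambda_wA;C_w)$ for the pair $(C_w,O_w)$;
\item $\rho(\sum_w\mu_wC_w;B)$ for the pair $(B,O_B)$;
\item $H_X(c,c+e)$ for a test pair with source $X$ and step $(c,c+e)$.
\end{itemize}
In particular, the slack of every pair is nonnegative.
\end{lemma}

\begin{proof}
For each source $X$, (\ref{eq:fano}) gives $d_X\Lambda\lesssim H(\langle X\rangle)+(2-2\epsilon)\Lambda$. For the observers it gives
\[
d_{O_w}\Lambda\lesssim2\Lambda-H(\langle C_w+\lambda_wA\rangle),\qquad
d_{O_B}\Lambda\lesssim2\Lambda-H\big(\langle B+\textstyle\sum_w\mu_wC_w\rangle\big).
\]
This proves all the claims except the one for test pairs.

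For a test pair, let $R=([T^{[m]}]_{1/2})_{m=1,2}$ and $R'=([T'^{[m]}]_{1/2-\delta e_m})_{m=1,2}$. The counting fact gives
\[
H(Y_{T'})\lesssim H(R')+(1+\delta)\Lambda,\qquad H(I_{T'})\doteq H(R),\qquad H(Y_T)\lesssim H(R)+H(X_c)+\Lambda .
\]
The contribution of $T'$ to $I_T$ has magnitude at most $\Pb^{1/2-\delta e_m+o(1)}$. Hence, up to $o(\Lambda)$ bits, $I_T$ determines $X_{c+e}$, and together with $X$ it determines $R'$. Therefore
\[
H(I_T)=I(X;I_T)+H(I_T|X)\gtrsim H(X_{c+e})+H(R').
\]
Adding (\ref{eq:fano}) for $T$ and $T'$ gives $(d_T+d_{T'})\Lambda\lesssim(2+\delta)\Lambda-H_X(c,c+e)$.
\end{proof}

Conditioning on $C_w$ shows that $H(\langle A\rangle)\lesssim H(\langle C_w+\lambda_wA\rangle)$. Also, $H(\langle C_w\rangle)$ is, up to $o(\Lambda)$, the sum of the step entropies along any path from $(0,0)$ to $(r,r)$. Lemma \ref{lem:bounds} thus gives, for every $w$,
\begin{equation}\label{eq:chain}
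(\delta|\pi_A|-s_A)\Lambda\lesssim H(\langle A\rangle)\lesssim H(\langle C_w\rangle)+\rho(\lambda_wA;C_w)\lesssim(\delta|\pi_A|+s_w)\Lambda .
\end{equation}

\subsection{Additive Structure of Near-Optimal Codes}
We say that $X$ \emph{absorbs} $U$, and write $U\prec X$, if $\rho(U;X)=o(\Lambda)$. This depends only on the laws of $U$ and $X$.

\begin{lemma}\label{lem:abs}
\begin{enumerate}
\item[(i)] If $U\prec Y$ and $Y\prec X$, then $U\prec X$.
\item[(ii)] If $X_1,\dots,X_k$ are independent and $U_j\prec X_j$ for all $j$, then $\sum U_j\prec\sum X_j$, whatever the joint law of the $U_j$.
\item[(iii)] If $U\prec X$ and $|\theta^{[m]}|=\Pb^{-y+o(1)}$ for $m=1,2$, with $y\ge0$, then $\theta U\prec\theta X$.
\item[(iv)] If $U\prec X$, then $H_U(c,c')\lesssim H_X(c,c')$ for all $c\le c'\le(r,r)$.
\item[(v)] If $X\prec Y$ and $H(\langle X\rangle)\gtrsim H(\langle Y\rangle)$, then $\{U:U\prec X\}$ is a group that contains $X$.
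\end{enumerate}
\end{lemma}

\begin{proof}
By the counting fact, we may exchange quantization and addition at a cost of $o(\Lambda)$. In (i), (ii) and (v) we do so, and omit the brackets $\langle\cdot\rangle$.

(i) For independent copies,
\[
H(X+U)\le H(X+Y+U)=H(X+Y)+I(U;X+Y+U)\le H(X+Y)+I(U;Y+U)\doteq H(X).
\]

(ii) Take the $X_j$ independent of $(U_j)_j$. By data processing,
\[
I\Big(\sum U_j;\sum(X_j+U_j)\Big)\le I\big((U_j)_j;(X_j+U_j)_j\big)\le\sum_j\big(H(X_j+U_j)-H(X_j)\big).
\]

(iii) Up to $o(\Lambda)$ bits, $\langle X^\circ+U\rangle$ determines $\langle\theta(X^\circ+U)\rangle$. Apply data processing.

(iv) Put $Z=X^\circ+U$. Data processing gives $I(U;Z_{c'})=o(\Lambda)$, so $H(Z_{c'})\doteq H(X_{c'})$. In the same way, $H(Z_c)\doteq H(X_c)$. Hence
\[
H_X(c,c')\doteq H(Z_{c'}|Z_c)\gtrsim H(Z_{c'}|X^\circ,U_c)\doteq H(U_{c'}|U_c).
\]

(v) The entropic Ruzsa triangle inequality \cite{Ruzsa,Tao} states that
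\[
H(Z_1-Z_3)\le H(Z_1-Z_2)+H(Z_2-Z_3)-H(Z_2)
\]
for independent random variables with finite range in an abelian group. Apply it to $X,-Y,X'$, where $X'$ is an independent copy of $X$. It gives
\[
H(X-X')\le2H(X+Y)-H(Y)\doteq H(Y)\lesssim H(X),
\]
so $-X\prec X$. Now let $U,U'\prec X$. By (ii) and (iii), $U-U'\prec X-X'$. Taking $X,X'$ independent of $(U,U')$, we obtain
\[
H(X+U-U')\le H(X-X'+U-U')\doteq H(X-X')\lesssim H(X).
\]
Thus the set is closed under differences. It contains $-X$, and hence $X$.
\end{proof}

The next lemma is a weak form of Tao's uniformization theorem \cite{Tao}. We include a proof.

\begin{lemma}\label{lem:unif}
Let $\xi$ take values in a finite abelian group $G$, with $H(\xi)\doteq\log|G|=O(\Lambda)$. There is a variable $R$ in $G$, jointly distributed with $\xi$, such that $H(R)=o(\Lambda)$ and $\xi+R$ is exactly uniform.
\end{lemma}

\begin{proof}
Let $f$ be the density of $\xi$ with respect to the uniform law. Then $\mathbb E\log_2f(\xi)=o(\Lambda)$, and the negative part of $\log_2 f(\xi)$ has mean at most $1$. By Markov's inequality, there is a sequence $t\to\infty$ with $t=o(\Lambda)$ and $\Pr(f(\xi)>2^t)\to0$. Put $f_0=f\cdot1(f\le2^t)$.

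Average $\lceil4^t\rceil$ independent uniformly random translates of $f_0$. At each point, this average has mean $1-o(1)$ and variance at most $2^{-t}$. So some fixed list of shifts has the following property: if $R_0$ is uniform on the list and independent of $\xi$, then $\xi+R_0$ is within $o(1)$ of uniform in total variation. Couple it to a uniform variable $\xi'$ that equals it with probability $1-o(1)$. Then $R=\xi'-\xi$ has entropy at most $\log\lceil4^t\rceil+O(1)+o(\log|G|)$.
\end{proof}

For $a\ge0$, let $F_a$ be the set of signals $U$ with $H([U]_{\delta a})=o(\Lambda)$. These form a decreasing chain of groups, and $F_0$ contains all signals. A signal whose entries are $O(\Pb^{-\delta a})$ lies in $F_a$. Conversely, every $U\in F_a$ is congruent, modulo every $F_b$, to such a signal, namely $U-\sigma_{\delta a}^{-1}[U]_{\delta a}$.

If $|\theta|=\Pb^{-\delta k+o(1)}$ with $k\ge0$, then $\theta U\in F_{a+k}$ exactly when $U\in F_a$. Together with the previous observation, this shows that multiplication by $\theta$ induces isomorphisms
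\begin{equation}\label{eq:iso}
F_a/F_b\longrightarrow F_{a+k}/F_{b+k},\qquad a\le b .
\end{equation}
The group $F_0/F_1$ is a vector space over $\F$. It is nonzero, as a signal with independent uniform digits shows. This is the only place in the proof of Theorem \ref{thm:main}(c) where the characteristic matters. From now on, $V_a=F_a/F_3$ for $0\le a\le3$.

Call an object $v$ \emph{full} if $H_A(c,c+e)\doteq\delta\Lambda$ for every free step of $\pi_A$ in the square $[k_v,k_v+3]^2$.

\begin{lemma}\label{lem:extract}
Suppose that $s_B=s_1=\dots=s_J=0$ and $H(\langle A\rangle)\gtrsim H(\langle C_1\rangle)$. Put $\cA=\{U:U\prec A\}$. Let $\cU_v\subseteq V_0\times V_0$ be the image of $\cA(k_v,k_v)$ in $(F_{k_v}/F_{k_v+3})^2$, pulled back by $\theta_v$ through (\ref{eq:iso}). Then each $\cU_v$ is a subgroup. If $w$ is full, then $\cU_w$ has pattern $\pi_w$, and $\cU_v\subseteq\cU_w$ whenever this inclusion is required.
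\end{lemma}

\begin{proof}
\emph{Two groups.} By Lemma \ref{lem:bounds} and Lemma \ref{lem:abs}(iii), we have $A\prec\lambda_w^{-1}C_w$ for all $w$, and $\sum_w\mu_wC_w\prec B$. By Lemma \ref{lem:abs}(v), $\cA$ is a group containing $A$. It also contains every pair of entropy $o(\Lambda)$. The forced steps of $\pi_A$ have entropy $o(\Lambda)$ for $C_1$. By (iv), the same holds for $A$ and for every member of $\cA$. Hence $\cA$ obeys $\pi_A$ on $[0,r]^2$.

Let $\cB=\sum_w\theta_w\cA$. If $U_w\in\cA$, then $\theta_wU_w\prec\mu_wC_w$ by (i) and (iii). So $\sum_w\theta_wU_w\prec B$ by (ii) and (i). By (iv) and the test pairs of $B$, the group $\cB$ obeys $\pi_B$ on $[0,r]^2$.

\emph{Surjectivity.} Consider a step $(c,c+e)$ on sub-channel $m$ with $H_A(c,c+e)\doteq\delta\Lambda$, and put $a=c_m$. We show that $\cA(c)$ maps onto $F_a/F_{a+1}$.

Let $G$ be the group of integer vectors modulo $\lfloor\sigma_\delta\rfloor$, so that $\log|G|\doteq\delta\Lambda$. For a signal $Z$ with entries $O(\Pb^{-\delta a})$, call the class of $[Z]_{\delta(a+1)}$ in $G$ its \emph{residue}. The residue determines $[Z]_{\delta(a+1)}$ up to $O(n)$ bits.

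Let $A'$ be a conditionally independent copy of $A$ given $A_c$, and put $U=A-A'$. Then $U\in\cA$, and its two components have entries $O(\Pb^{-\delta c_1})$ and $O(\Pb^{-\delta c_2})$. So $U\in\cA(c)$. Conditioning on $A'$ shows that the residue of $U^{[m]}$ has entropy at least $H(A_{c+e}|A_c)-o(\Lambda)\doteq\log|G|$. Take $R$ from Lemma \ref{lem:unif}, represent it by least remainders, and add $\sigma_{\delta(a+1)}^{-1}R$ to $U^{[m]}$. The new $U$ lies in $\cA(c)$, satisfies the same magnitude bounds, and has an exactly uniform residue.

Represent a given class of $F_a/F_{a+1}$ by a signal $Z$ with entries $O(\Pb^{-\delta a})$, and let $\zeta$ be its residue. Let $\xi$ be uniform on $G$ and independent of $Z$. Both $\xi+\zeta$ and $\xi$ are uniform, so we can draw copies $U',U''$ of $U$ that have these residues. Both copies lie in $\cA(c)$. The signal $U'^{[m]}-U''^{[m]}-Z$ has entries $O(\Pb^{-\delta a})$, and its residue consists only of bounded carries. It therefore lies in $F_{a+1}$. Thus $U'-U''$ maps to the given class.

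\emph{Windows.} In the square of a window, the free and forced steps of $\pi_A$ or $\pi_B$ are those of the pattern placed in that window. Hence $\cU_w$ has pattern $\pi_w$ when $w$ is full.

Let $\cI_{vw}\subseteq V_0\times V_0$ be the image of $\cB(k_v+k_w,k_v+k_w)$ in $(F_{k_v+k_w}/F_{k_v+k_w+3})^2$, pulled back by $\theta_v\theta_w$. It obeys $\pi_{v\vee w}$. From $\theta_w\cA\subseteq\cB$ we get $\cU_v\subseteq\cI_{vw}$. From $\theta_v\cA\subseteq\cB$ and $\theta_v\theta_w=\theta_w\theta_v$ we get $\cU_w\subseteq\cI_{vw}$. If $w$ is full and $v$ is required to lie in $w$, then $v\vee w=w$, and (\ref{eq:equal}) gives $\cI_{vw}=\cU_w$. So $\cU_v\subseteq\cU_w$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

(b) By (\ref{eq:chain}), $s_A+s_w\ge0$ for every $w$. The slacks of all pairs are nonnegative, so (\ref{eq:slack}) gives $\sum_id_i\le S$. Every limit point of the normalized sum-capacity is the sum of such a tuple $d$ along a subsequence, which is again a realization. Hence $\Dup(\alpha)\le S$. If $\cE$ is approximately solvable, Lemma \ref{lem:ach} with $\Delta/n\to0$ gives $\Dlo(\alpha)\ge S$.

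(c) Suppose that $\Dup(\alpha)=S$. Since this value is attained, some sequence of codes has $\sum_id_i=S$. Using $s_A+s_w\ge0$ in (\ref{eq:slack}) for two different values of $w$, we find that $s_B$ and all the $s_w$ vanish, and then that $s_A=0$. By (\ref{eq:chain}),
\[
H(\langle A\rangle)\doteq H(\langle C_1\rangle)\doteq\delta|\pi_A|\Lambda .
\]
Every step lies on a path from $(0,0)$ to $(r,r)$. The forced steps of this path contribute $o(\Lambda)$ to $H(\langle A\rangle)$, by Lemma \ref{lem:abs}(iv). Each of its $|\pi_A|$ free steps contributes at most $\delta\Lambda+o(\Lambda)$, so each must attain this bound. Thus all objects are full. By Lemmas \ref{lem:extract} and \ref{lem:alg}, $\cE$ has a solution in automorphisms of the nonzero group $F_0/F_1$. Additive maps are linear over the prime field $\F$, so $\cE$ is solvable over $\F$.

(a) Let the sources use power $P^{-\epsilon}$, the users $T$ power $P^{-1/2}$, and all other users full power, up to constant factors. In a deterministic model, this means leaving the corresponding top levels empty. On sub-channel $m$, TIN gives $1-\epsilon$ to each source and $1$ to each observer and each $T'$. Since $c_m+e_m\le r$, the interference at $T$ has strength $1/2-\delta e_m$, so $T$ obtains $\delta e_m$. The total over both sub-channels is $S_0$.

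Conversely, suppose that independent codes are used on the two sub-channels. Then the two components of $C_1$ are independent, so
\[
H(\langle C_1\rangle)\doteq H_{C_1}\big((0,r),(r,r)\big)+H_{C_1}\big((r,0),(r,r)\big).
\]
All steps on these two sides of the square are forced. So the last member of (\ref{eq:chain}), for $w=1$, can be replaced by $s_1\Lambda$. This gives $s_A+s_1\ge\delta|\pi_A|$, and hence $\sum_id_i\le S_0$. A code that beats TIN on one sub-channel, combined with TIN on the other, would contradict this bound. (The factor of two in total power does not affect the argument.) \qed

\subsection{Proof of Theorem \ref{thm:region}}\label{sec:region}

Take the system
\[
t_1=0+uy,\qquad t_1=0+yu,\qquad t_2=0+ux,\qquad t_3=0+xu,\qquad t_3=t_2+u\cdot1 .
\]
In any solution, the operator $M=x-y$ satisfies
\begin{equation}\label{eq:shift}
Mu=u(M+1).
\end{equation}
Add an object $\ob K$ with pattern $\{(1,2)\}$, required to lie in $\ob P_x$, $\ob P_y$ and $\ob W$, and give it the number $1$. Build the network as before. Then add one more test pair, for the source $C_1$ and the free step from $(k_1,k_1)$ to $(k_1+1,k_1)$. Write its slack as $\delta\gamma(d)$, and do not count it in $s_1$. Define
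\[
\ell(d)=s_A+\delta\gamma(d)-\delta+2\Big(s_B+\sum_ws_w\Big).
\]
Both $\gamma$ and $\ell$ are affine functions of $d$, and $\gamma\ge0$ on every GDoF region.

\emph{Converse.} We claim that in the Gaussian model
\begin{equation}\label{eq:claim}
\ell(d)\ge0,\qquad\text{and}\qquad\ell(d)=0\ \Longrightarrow\ \gamma(d)=0 .
\end{equation}
Use a path through the newly tested step in (\ref{eq:chain}), with $w=1$. Its last member becomes $(\delta(|\pi_A|-1+\gamma)+s_1)\Lambda$. So $s_A+\delta\gamma-\delta+s_1\ge0$, and therefore $\ell\ge s_B+\sum_ws_w\ge0$.

Suppose that $\ell=0$. Then $s_B$ and all the $s_w$ vanish, and
\[
H(\langle A\rangle)\doteq H(\langle C_1\rangle)\doteq\delta(|\pi_A|-1+\gamma)\Lambda .
\]
By Lemma \ref{lem:abs}(iv), the newly tested step has entropy at most $\gamma\delta\Lambda+o(\Lambda)$ for $A$. It lies on a common path with any step in the square of any other window. As in the proof of Theorem \ref{thm:main}(c), it follows that this bound is attained and that every object other than $\ob K$ is full. Lemmas \ref{lem:extract} and \ref{lem:alg} give a solution of the system on $F_0/F_1$, and all required inclusions of $\ob K$ hold.

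All steps before $(k_1,k_1)$ are forced, so $A\in\cA(k_1,k_1)$. Its image in $\cU_1$ lies in $\ob P_x\cap\ob P_y$. The first block of this image on sub-channel 1 is therefore represented by a signal $\xi$ with
\[
M\xi=0\ \text{ in }F_0/F_1,\qquad H([\xi]_\delta)\doteq\gamma\delta\Lambda .
\]

Call an endomorphism $\Phi$ of $F_0/F_1$ \emph{law-invariant} if the relation $\zeta'=\Phi\zeta$ depends only on the joint law of the signals $\zeta,\zeta'$. The operators $\hat x=\chi_1^{-1}\chi_x$ of Lemma \ref{lem:alg} are law-invariant. Indeed, $\zeta'=\hat x\zeta$ says that there are elements of $\ob N'_x$ and $\ob N'_1$ whose first blocks are $\zeta$ and $\zeta'$ on sub-channel 1 and are equal on sub-channel 2. This asserts the existence of signals for which certain linear combinations lie in $\cA$ or in some $F_a$. These memberships depend only on laws, and the witnesses can be redrawn from their conditional law. For the same reason, law-invariance is preserved by sums, products, inverses and rational multiples.

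Let $\Phi$ be law-invariant and $\zeta'=\Phi\zeta$. Take a conditionally independent copy $(\tilde\zeta,\tilde\zeta')$ of $(\zeta,\zeta')$ given $[\zeta]_\delta$. Then $\zeta-\tilde\zeta\in F_1$, so $\zeta'-\tilde\zeta'\in F_1$. Therefore
\begin{equation}\label{eq:det}
H\big([\zeta']_\delta\,\big|\,[\zeta]_\delta\big)
=H\big([\zeta']_\delta\,\big|\,[\zeta]_\delta,\tilde\zeta'\big)
\lesssim H\big([\zeta'-\tilde\zeta']_\delta\big)=o(\Lambda).
\end{equation}

Fix $k\ge1$. By (\ref{eq:shift}), $Mu^j\xi=j\,u^j\xi$. By (\ref{eq:det}), applied to $u^j$ and to its inverse, the first block of $u^j\xi$ has entropy $\gamma\delta\Lambda+o(\Lambda)$. Let $\xi_0,\dots,\xi_{k-1}$ be independent signals, with $\xi_j$ distributed as a representative of $u^j\xi$, and let $\zeta$ be their sum. Law-invariance gives $M\xi_j=j\xi_j$. The eigenvalues $0,\dots,k-1$ are distinct in $\Q$. By Lagrange interpolation, each $\xi_j$ is a rational polynomial in $M$ applied to $\zeta$. So (\ref{eq:det}) gives
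\[
k\gamma\delta\Lambda\doteq H\big([\xi_0]_\delta,\dots,[\xi_{k-1}]_\delta\big)\lesssim H([\zeta]_\delta)\lesssim\delta\Lambda .
\]
Since $k$ is arbitrary, $\gamma=0$. This proves (\ref{eq:claim}).

\emph{Achievability.} Given invertible $n\times n$ matrices, use the scheme of Lemma \ref{lem:ach} with ${\bf U}_1=\ob P_x\cap\ob P_y$. This space obeys the pattern of $\ob K$, satisfies its required inclusions, and has dimension $\nu=\dim\ker(x-y)$. The only changes in the outcome are that $s_A=\delta(1-\nu/n)$ and that the new pair has slack $\delta\nu/n$. So the GDoF regions of all realizations contain a common tuple with
\begin{equation}\label{eq:point}
\gamma=\nu/n,\qquad0\le\ell\le2N\delta\Delta/n .
\end{equation}
Below we always set $t_1=uy$, $t_2=ux$ and $t_3=xu$, with $y$ a scalar. Then $\Delta$ is the rank of $Mu-u(M+1)$.

In characteristic $p$, take $M=\mathrm{diag}(0,1,\dots,p-1)$, the cyclic shift $u$, a scalar $y\in\F_{p^2}\setminus\F_p$, and $x=M+y$. Then (\ref{eq:shift}) holds exactly. By (\ref{eq:point}) we obtain a tuple with $\ell=0$ and $\gamma=1/p$. By (\ref{eq:claim}), it lies in no Gaussian GDoF region. This proves part (b).

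Over $\Q$, take $n=k^2$, and let $M$ be diagonal with the eigenvalue $j$ repeated $k-|j|$ times, for $|j|<k$. Let $y=k$ and $x=M+y$. After their common eigenvalues are removed, $M$ retains $1-k,\dots,0$ and $M+1$ retains $1,\dots,k$, once each. So $M$ and $M+1$ are similar to matrices $M_0\oplus M_1$ and $M_0\oplus M_2$, where $M_1,M_2$ are companion matrices of size $k$. Two such companion matrices differ by rank at most one. Hence some invertible $u$ gives $\Delta\le1$. Since $\nu=k$, every Gaussian GDoF region contains, for each $k$, a tuple with
\[
\gamma=1/k,\qquad\ell\le2N\delta/k^2 .
\]
If the region were a polytope, then (\ref{eq:claim}) applied at its vertices would give a constant $L$ with $\gamma\le L\ell$ on the whole region. This fails for large $k$, which proves part (a). \qed

\section{Discussions}
With direct strengths $1$, raising the bound on the cross strengths from $1/2$ by any amount admits two sub-channel networks that are inseparable, that the ADT model describes incorrectly, and whose sum-GDoF is undecidable. The error of the model has a source unrelated to phases or to rational and irrational gains. Alignment forces good codes to be nearly additive, and an additive code shared between two sub-channels can detect the characteristic of the arithmetic.

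These results concern exact values. The networks have many users, and we have not estimated the size of the discrepancies in Theorem \ref{thm:adt}. Theorem \ref{thm:und} does not rule out approximating the sum-GDoF, and it says nothing about a fixed number of users. We have also not shown that approximate solvability is necessary for reaching $S$ in Theorem \ref{thm:main}. It remains open how few users suffice for the ADT model to fail for all gains, and how large its relative error can be.

\end{document}
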